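# Two Complexity Dichotomies for Linear Complementarity Problems with the P-Property over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the complexity of finding a point with small residual for two families of linear complementarity problems over symmetric cones. Both have the P-property and need not be monotone.

First, fix a rational positive stable matrix $A$ and consider the semidefinite problems given by the Lyapunov transformations of $\mathrm{diag}(A,\dots,A)$. They are solvable in polynomial time if $A+A^T$ is positive semidefinite. For every other $A$ they are PPAD-complete, already at inverse polynomial accuracy. The problem for Stein transformations, with a Schur stable matrix as part of the input, is also PPAD-complete.

Second, we consider linear maps $M$ with $\langle w,x\circ Mx\rangle>0$ for all $x\ne0$, where $w$ is a given interior point of the cone. The problem is solvable in polynomial time if $w$ is a multiple of the identity on every simple component, except possibly one of rank two. Every other fixed cone with a rational weight gives a PPAD-complete problem, with accuracy written in binary, once an orthant of variable dimension is adjoined. In particular, two three-dimensional second order cones suffice.

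**Key words.** Complementarity problem, symmetric cone, Lyapunov transformation, P-property, central trajectory, PPAD

## 1 Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra with identity $e$, cone of squares $K$, scalar product $\langle x,y\rangle=\mathrm{tr}(x\circ y)$ and associated norm $\|\cdot\|$. We call $(x,y)\in K\times K$ *complementary* if $x\circ y=0$, or equivalently $\langle x,y\rangle=0$. For a linear map $M:V\to V$ and $q\in V$, we study

$$
\mathrm{LCP}(M,q)\qquad\text{Find a complementary pair }(x,y)\text{ such that } y=Mx+q. \tag{1}
$$

Faybusovich [7] established the central trajectory of strictly feasible monotone problems of this form. Yoshise [22] treated nonlinear monotone problems, showing that the interior point map is a homeomorphism and constructing a homogeneous model. Her concluding section points to complexity analysis as future work, and to the P-properties of Gowda, Sznajder and Tao [12] as a way beyond monotonicity.

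The map $M$ has the *Jordan P-property* if $x\circ Mx\in-K$ implies $x=0$. It has the weaker *P-property* if this implication holds whenever $x$ and $Mx$ share a Jordan frame. Either property makes (1) solvable for every $q$ [12]. The motivating examples are the Lyapunov and Stein transformations

$$
L_A(X)=AX+XA^T,\qquad S_A(X)=X-AXA^T
$$

on the space $\mathcal S^n$ of symmetric matrices. Gowda and Song [11] proved that $L_A$ has the P-property exactly when $A$ is *positive stable*, that is, its eigenvalues have positive real parts. They also proved that the solution is then unique for every $q$ exactly when $A+A^T\succeq0$. Gowda and Parthasarathy [10] showed that $S_A$ has the P-property exactly when $A$ is *Schur stable*, that is, its spectral radius is less than one. Both maps are *Z-transformations* [13]: they satisfy $\langle Mx,y\rangle\le0$ on complementary pairs.

On the nonnegative orthant, the corresponding classes are well behaved.

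- Problems with a Z-matrix are solvable in polynomial time [3].
- Problems with a $P_*(\kappa)$-matrix are solvable in time polynomial in $\kappa$ and the input length [15]. See [17] for a recent improvement.
- The P-matrix problem lies in PPAD $\cap$ PLS [8], so it is not expected to be PPAD-hard.

Over symmetric cones, polynomial interior point methods are known under the Cartesian $P_*(\kappa)$-property [16], which reduces to monotonicity on a simple algebra. We know of no earlier classification for the P-property or for Lyapunov and Stein transformations.

Every $z\in V$ is uniquely a difference $z_+-z_-$ of a complementary pair. We say that

- a complementary pair $(x,y)$ is an *$\epsilon$-solution* of (1) if $\|y-Mx-q\|\le\epsilon$. An algorithm reports it by a rational $z=x-y$;
- a class of problems is *solvable in polynomial time* if an $\epsilon$-solution can be found in time polynomial in the length of the data and $\log(1/\epsilon)$.

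Data are rational, in the standard coordinates of the simple components of $V$. The class PPAD [19] consists of the search problems reducible in polynomial time to the computation of approximate Brouwer fixed points.

Besides Lyapunov and Stein transformations, we consider maps satisfying the following assumption.

**Assumption 1.1** *For a given $w\in\mathrm{int}K$ and some $\alpha>0$,*

$$
\langle w,x\circ Mx\rangle\ge\alpha\|x\|^2\quad\text{for every }x\in V .
$$

For $w=e$ this is strong monotonicity. On the orthant it is diagonal stability, which a row scaling turns into strong monotonicity. The assumption can be checked in polynomial time, and it implies the Jordan P-property. It also implies the spectral form of the $P_*(\kappa)$ inequality,

$$
(1+4\kappa)\,\mathrm{tr}\,(x\circ Mx)_+\ge\mathrm{tr}\,(x\circ Mx)_- , \tag{2}
$$

with $1+4\kappa=\lambda_{\max}(w)/\lambda_{\min}(w)$.

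Let $V_\nu$ be the simple components of $V$, with ranks $r_\nu$ and identities $e_\nu$. We define the *defect* of the weight by

$$
d(V,w):=\sum_{\nu:\ w_\nu\notin\Re e_\nu}(r_\nu-1).
$$

The paper is organized as follows.

Section 2 collects bounds on solutions and the tools from complexity theory.

Section 3 proves the first dichotomy, Theorem 3.6. For a fixed rational positive stable $A$, the Lyapunov problem for $\mathrm{diag}(A,\dots,A)$ is solvable in polynomial time if $A+A^T\succeq0$, and is PPAD-complete otherwise. Thus, unless PPAD is solvable in polynomial time, the uniqueness criterion of Gowda and Song is also the exact criterion for tractability. One $2\times2$ matrix gives PPAD-complete problems whose maps are Z-transformations and satisfy both Assumption 1.1 and (2), for any prescribed $\kappa>0$. We also treat Stein transformations.

Sections 4 and 5 prove the second dichotomy. Under Assumption 1.1, defect at most one allows a polynomial time algorithm (Theorem 4.1). Every fixed pair $(V_0,w_0)$ of defect at least two gives a PPAD-complete problem on $V_0\times\Re^n$. If the defect is positive, the problem on $V_0^n$ is PPAD-complete at constant accuracy (Theorem 5.3).

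Section 6 discusses the consequences for interior point trajectories.

## 2 Preliminary lemmas

We use standard facts on Jordan algebras from [6]. The operator norm is denoted by $\|\cdot\|_2$. The map $x\mapsto w\circ x$ is self-adjoint, and for $w\in K$ it is positive semidefinite with norm $\lambda_{\max}(w)$.

**Lemma 2.1**

**(i)** *If $x,y\in K$ and $z=x-y$, then $\|x-z_+\|=\|y-z_-\|\le\sqrt{\langle x,y\rangle}$.*

**(ii)** *Suppose that $\xi\in\Re^n_+$ and $\phi\in\Re^n$ satisfy $\sum_i\xi_i\le b$, $\xi_i-\phi_i\ge-\delta$ for all $i$, and $\xi^T(\xi-\phi)\le\delta$, where $\delta\ge0$. Then $|\xi_i-(\phi_i)_+|\le\delta+\sqrt{(1+b)\delta}$ for all $i$.*

*Proof:* (i): Put $u=x-z_+=y-z_-$. Then $\langle x,y\rangle=\|u\|^2+\langle y,z_+\rangle+\langle x,z_-\rangle\ge\|u\|^2$.

(ii): The numbers $\xi_i(\xi_i-\phi_i+\delta)$ are nonnegative, and their sum is at most $(1+b)\delta$. Hence $0\le\min(\xi_i,\xi_i-\phi_i+\delta)\le\sqrt{(1+b)\delta}$. Finally, $\min(\xi_i,\xi_i-\phi_i)=\xi_i-(\phi_i)_+$. ∎

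**Lemma 2.2** *Let $(x,y)$ be complementary and $y=Mx+tx+q$ with $t\ge0$. Then $\|y\|\le\|Mx+q\|$. Moreover:*

**(i)** *under Assumption 1.1, $\|x\|\le\lambda_{\max}(w)\|q\|/\alpha$;*

**(ii)** *if $M$ is a Z-transformation, $p\in K$ and $M^*p-e\in K$, then $\|x\|\le\mathrm{tr}\,x\le2\|p\|\|q\|$.*

*Proof:* The first claim follows from $\|y\|^2=\langle y,Mx+q\rangle$. For (i), use

$$
0=\langle w,x\circ y\rangle\ge\alpha\|x\|^2+\langle w\circ x,q\rangle .
$$

In case (ii), $\|y\|^2\le\langle y,q\rangle$ gives $\|y\|\le\|q\|$. Therefore $\mathrm{tr}\,x\le\langle p,Mx\rangle\le\langle p,y-q\rangle\le2\|p\|\|q\|$. ∎

Case (ii) covers $L_A$ for positive stable $A$ and $S_A$ for Schur stable $A$. The equation $M^*p=e$ then has a positive definite solution, of polynomial length.

**Proposition 2.3** *Finding an $\epsilon$-solution is in PPAD for maps satisfying Assumption 1.1, for $L_A$ with $A$ positive stable, and for $S_A$ with $A$ Schur stable.*

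*Proof:* Put $\Psi(z)=Mz_++q-z_-$, which is $(\|M\|_2+1)$-Lipschitz. If $t\ge0$ and $\|\Psi(z)+tz\|\le1$, Lemma 2.2 applies to $(z_+,(1+t)z_-)$, with $q$ perturbed by at most one. So $\|z\|<\rho$ for a computable $\rho$ of polynomial length.

Let $f(z)$ be the projection of $z-\Psi(z)$ onto the ball of radius $\rho$. This map is Lipschitz and can be evaluated to any precision in polynomial time. Finding $z$ with $\|f(z)-z\|\le\delta$ is therefore in PPAD [19, 5].

Take $\delta=\min(\epsilon,1/(\|M\|_2+2))$ and write $z'=f(z)$. Then $z-\Psi(z)=(1+t)z'$, where $t\ge0$, and $t=0$ unless $\|z'\|=\rho$. We have $\|\Psi(z')+tz'\|\le(\|M\|_2+2)\delta\le1$. Hence $t=0$ and $\|\Psi(z)\|\le\epsilon$. ∎

The next fact is well known.

**Proposition 2.4** *Let $C$ be the product of a symmetric cone and a Euclidean space, and let $\langle x,Mx\rangle\ge\alpha\|x\|^2$ with $\alpha>0$. The unique $x^*\in C$ with $Mx^*+q\in C^*$ and $\langle x^*,Mx^*+q\rangle=0$ can be approximated within $\delta$ in time polynomial in the input length and $\log(1/\delta)$.*

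*Proof:* Fukushima's gap function [9],

$$
g(x)=\max_{u\in C}\{\langle Mx+q,x-u\rangle-\tfrac\alpha2\|x-u\|^2\},
$$

is convex and is evaluated by one projection. It vanishes at $x^*$ and is at least $\frac\alpha2\|x-x^*\|^2$ on $C$. Minimize it over $C\cap\{\|x\|\le1+\|q\|/\alpha\}$ by the ellipsoid method [14]. ∎

We will reduce from the following threshold equations. Equations of this kind occur in the public goods games of Papadimitriou and Peng [20].

**Lemma 2.5** *Given a nonnegative integer $n\times n$ matrix $N$ with row sums at most $6$ and column sums at most $8$, it is PPAD-hard to find $\xi\in\Re^n_+$ with*

$$
|\xi_i-(1-(N\xi)_i)_+|\le1/20\qquad(i=1,\dots,n). \tag{3}
$$

*Proof:* We use the PPAD-complete problem Pure-Circuit [4]. Each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. There are two kinds of gates.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
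- A PURIFY gate has one input and two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

By inserting trees of PURIFY gates, we may assume that each node feeds at most one gate. Read $\xi_i\le1/20$ as $0$, $\xi_i\ge1/2$ as $1$, and other values as $\bot$.

For a NOR gate with inputs $u,u'$ and output $v$, set $N_{vu}=N_{vu'}=2$. Then (3) enforces the gate.

For a PURIFY gate with input $u$ and outputs $v,v'$, add nodes $a,a'$ and set $N_{au}=N_{va}=N_{v'a'}=2$ and $N_{a'u}=6$. If $\xi_u\le1/6$, then $a$ reads $1$ and $v$ reads $0$. If $\xi_u\ge1/6$, then $a'$ reads $0$ and $v'$ reads $1$. In addition, if $u$ reads $0$, then $a'$ reads $1$ and $v'$ reads $0$. If $u$ reads $1$, then $a$ reads $0$ and $v$ reads $1$. So this gate is enforced too. ∎

The bounds on row and column sums give $\|I+N\|_2\le8$. Our reductions will achieve $1/40$ in (3), which leaves room for rounding $\xi$.

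## 3 Lyapunov and Stein transformations

In this section $K$ is the positive semidefinite cone. Write $A^{[n]}=\mathrm{diag}(A,\dots,A)$, with $n$ blocks, and write $(A,Q)$ for the problem $\mathrm{LCP}(L_A,Q)$.

The hardness proof first encodes (3) by a stable matrix which depends on $N$. It then obtains this matrix from $A^{[n]}$ by a bounded number of compressions, each enforced through the constant term.

Intermediate data may be irrational. Here "computable" means computable to any precision in polynomial time. An orthogonal change of basis preserves $\epsilon$-solutions. Dividing $Q$, $\epsilon$ and the solution by the same number, we may always arrange $\|Q\|\le1$.

**Definition 3.1** *Let $\beta\ge1$. A matrix $A$ is* $\beta$-stable *if $\|A\|_2\le\beta$ and $PA+A^TP\succeq I$ for some $0\prec P\preceq\beta I$. A* compression *of $A$ is a matrix $U^TAU$ with $U^TU=I$.*

Such a $P$ satisfies $P\succeq I/(2\beta)$, as one sees by testing the inequality on its eigenvectors. Direct sums of $\beta$-stable matrices are $\beta$-stable.

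The first lemma realizes a completely positive map as a corner of an inverse Lyapunov transformation. It is an explicit form of Stinespring's dilation [21].

**Lemma 3.2** *Given $N$ as in Lemma 2.5, one can compute matrices $B,P,Q$ of order $n(p+1)$, where $p\le6n$, and a number $\epsilon>0$ with the following properties.*

**(i)** *$\|B\|_2\le16$, $I\preceq P\preceq512I$, and $PB+B^TP\succeq I/(4(p+1)^2)$.*

**(ii)** *$\|Q\|$ and $1/\epsilon$ are polynomially bounded in $n$. For every $\epsilon$-solution $(X,Y)$ of $(B,Q)$, the first $n$ diagonal entries of $Y$ satisfy (3) with $1/40$.*

*Proof:* Let $K_1,\dots,K_p$ list the matrix units $E_{ij}$, each repeated $N_{ij}$ times. Then

$$
\textstyle\sum_kK_kYK_k^T=\mathrm{Diag}(N\,\mathrm{diag}\,Y).
$$

Put $H=[K_1,\dots,K_p]$ and $T=\begin{pmatrix}I&H\\0&I\end{pmatrix}$. Since $HH^T\preceq6I$, both $T$ and $T^{-1}$ have norm at most $4$.

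(i): Let $Z$ be the lower shift matrix of order $p+1$, and define

$$
F_1=\tfrac12(I+Z)(I-Z)^{-1},\qquad P_1=(I-Z)^T\,\mathrm{diag}(p+1,\dots,1)\,(I-Z).
$$

Direct multiplication gives $F_1+F_1^T=\mathbf 1\mathbf 1^T$ and $P_1F_1+F_1^TP_1=I$. Also $\|F_1\|_2\le p+1$ and $\|P_1\|_2\le4(p+1)$.

Let $\Omega$ be a reflection taking $\mathbf 1/\sqrt{p+1}$ to the first unit vector. Set

$$
F=\frac{\Omega F_1\Omega}{p+1},\qquad P_2=I+\frac{\Omega P_1\Omega}{4(p+1)} .
$$

Then $F+F^T=E_{11}$, $I\preceq P_2\preceq2I$ and $P_2F+F^TP_2\succeq I/(4(p+1)^2)$. Hence (i) holds for

$$
B=T(F\otimes I_n)T^{-1},\qquad P=16\,T^{-T}(P_2\otimes I_n)T^{-1}.
$$

(ii): Write $\mathcal G=L_B^{-1}=\int_0^\infty e^{-tL_B}dt$. This map preserves $K$, and by (i) its norm is polynomially bounded. For $Y\succeq0$, the number $\langle Y,e^{-tL_B}Y\rangle$ is nonnegative and is at least $(2-e^{32t})\|Y\|^2$. Integration gives

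$$
\langle Y,\mathcal GY\rangle\ge\|Y\|^2/100\qquad(Y\succeq0). \tag{4}
$$

For $W\in\mathcal S^n$ we have $L_B\big(T(I\otimes W)T^T\big)=T\,\mathrm{diag}(W,0)\,T^T=\mathrm{diag}(W,0)$. Consequently, the upper left block of $\mathcal G(\mathrm{diag}(W,0))$ is

$$
W+\mathrm{Diag}(N\,\mathrm{diag}\,W). \tag{5}
$$

Set $Q=-L_B(\mathrm{diag}(-I_n,RI))$ and $\epsilon=1/R$, with $R\ge1$. In the rest of the proof, $O^*$ hides factors polynomial in $n$ and independent of $R$. An $\epsilon$-solution satisfies

$$
X=\mathcal GY+\mathrm{diag}(-I_n,RI)+O^*(1/R).
$$

Since $\langle X,Y\rangle=0$,

$$
\langle Y,\mathcal GY\rangle+R\,\mathrm{tr}\,Y_{22}=\mathrm{tr}\,Y_{11}+O^*(\|Y\|/R). \tag{6}
$$

By (4), $\|Y\|=O^*(1)$ and $\mathrm{tr}\,Y_{22}=O^*(1/R)$. As $Y\succeq0$, it follows that $Y=\mathrm{diag}(Y_{11},0)+O^*(R^{-1/2})$.

Put $\xi=\mathrm{diag}\,Y_{11}$ and $g=\xi+N\xi-\mathbf 1$. By (5) and $X\succeq0$, each $g_i$ is at least $-O^*(R^{-1/2})$. By (5), (6) and $\|Y_{11}\|^2\ge\xi^T\xi$, we have $\xi^Tg\le O^*(R^{-1/2})$. Lemma 2.1(ii) gives the claim for a polynomially large $R$. ∎

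A large constant term forces solutions of moderate size close to a face of the cone. It may also create new, large solutions. The next lemma gives a condition which excludes them.

**Lemma 3.3** *Let $\hat A$ be a matrix of order $m$ with upper left block $A$ and $\|\hat A\|_2\le\beta$. Suppose that, for the same partition, $P=\mathrm{diag}(P_1,P_2)$ satisfies*

$$
0\prec P_1\preceq\lambda I\preceq P_2\preceq\beta I,\qquad P\hat A+\hat A^TP\succeq I
$$

*for some $\lambda$. Given $\epsilon\in(0,1)$, there is $\sigma=\epsilon/\mathrm{poly}(m,\beta)$ with the following property. If $\|Q\|\le1$ and $(X,Y)$ is a $\sigma^2$-solution of $(\hat A,\mathrm{diag}(\sigma Q,I))$, then $Y_{22}\succeq I/2$ and*

$$
\sigma^{-1}\big(X_{11},\ Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}\big)
$$

*is an $\epsilon$-solution of $(A,Q)$.*

*Proof:* Write $Y=L_{\hat A}X+D+E$, where $D=\mathrm{diag}(0,I)$ and $\|E\|\le2\sigma$. Let $\Pi$ be the orthogonal projection onto $\ker X$. Since $\Pi Y\Pi=Y$ and $\Pi(L_{\hat A}X)\Pi=0$, we have $Y=\Pi(D+E)\Pi$.

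The matrix $D'=\Pi D\Pi$ satisfies $0\preceq D'\preceq I$ and $\mathrm{tr}\,D'\le\mathrm{tr}\,D$. Therefore

$$
\langle P,D'-D\rangle=\langle P_1,D'_{11}\rangle-\langle P_2,I-D'_{22}\rangle\le\lambda(\mathrm{tr}\,D'-\mathrm{tr}\,D)\le0 .
$$

It follows that

$$
\mathrm{tr}\,X\le\langle P,L_{\hat A}X\rangle=\langle P,D'-D\rangle+\langle P,\Pi E\Pi-E\rangle\le2\sigma\|P\| .
$$

Let $O^*$ hide factors polynomial in $m$ and $\beta$. We have shown $X=O^*(\sigma)$, and so $Y=D+O^*(\sigma)$. In particular, $Y_{22}\succeq I/2$ for small $\sigma$.

Let $\tilde Y\succeq0$ be the Schur complement in the statement. The equation $XY=0$ gives

$$
X_{12}=-X_{11}Y_{12}Y_{22}^{-1}=O^*(\sigma^2),\qquad X_{11}\tilde Y=0 .
$$

The upper left block of the equation for $Y$ now yields $\tilde Y=L_AX_{11}+\sigma Q+O^*(\sigma^2)$. Divide by $\sigma$. ∎

**Lemma 3.4** *Let $A'$ and $A''$ be $\beta$-stable, and let $C=U^TA''U$ be a compression of $A''$ of the same order as $A'$. If $0\le t\le(32\beta^4)^{-2}$, then a matrix $\hat A$ orthogonally similar to $\mathrm{diag}(A',A'')$ has upper left block $(1-t)A'+tC$ and satisfies the assumptions of Lemma 3.3, with $4\beta^3$ in place of $\beta$.*

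*Proof:* The matrix

$$
\Omega=\begin{pmatrix}\sqrt{1-t}\,I&-\sqrt t\,U^T\\ \sqrt t\,U&I-(1-\sqrt{1-t})UU^T\end{pmatrix}
$$

is orthogonal, and $\|\Omega-I\|_2\le2\sqrt t$. So $\hat A=\Omega^T\mathrm{diag}(A',A'')\Omega$ has the stated block and lies within $4\beta\sqrt t$ of $\mathrm{diag}(A',A'')$.

Take $P'$ and $P''$ from Definition 3.1, and put $P=\mathrm{diag}(2P',4\beta^2P'')$. Then

$$
2P'\preceq2\beta I\preceq4\beta^2P''\preceq4\beta^3I,\qquad P\hat A+\hat A^TP\succeq(2-32\beta^4\sqrt t)I\succeq I .\qquad∎
$$

Let $\mathcal R(A)$ be the set of all compressions of the matrices $A^{[n]}$, $n\ge1$. It is a real version of Arveson's matrix range [2].

**Lemma 3.5** *Let $A$ be a fixed rational positive stable matrix with $A+A^T\not\succeq0$. There is $r>0$ such that every square matrix $C$ with $\|C\|_2\le r$, of any order $m$, is a compression of $A^{[h]}$ with $h=O(m)$. The isometry is computable.*

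*Proof:* The set $\mathcal R(A)$ is closed under direct sums and compressions. Hence it is closed under convex combinations of matrices of equal order.

The form $v^TAv$ takes a negative value by assumption, and a positive one because $\mathrm{tr}\,A>0$. Thus $\mathcal R(A)$ contains all scalars near zero.

A symmetric positive stable matrix is positive definite, so $A$ is not symmetric. Choose a nonsymmetric $2\times2$ principal submatrix $A_2$, and let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Then $\frac12(A_2+J^TA_2J)=\tau I+bJ$ with $b\ne0$. Mixing with a small multiple of $I$, and conjugating by a reflection if necessary, shows that $a,-a,aJ\in\mathcal R(A)$ for some $a>0$.

Let $\|S\|_2\le1$, and consider the isometries $U=\binom uv$ defined as follows.

- If $S$ is symmetric, take $u=((I+S)/2)^{1/2}$ and $v=((I-S)/2)^{1/2}$. Then $U^T\mathrm{diag}(I,-I)U=S$.
- If $S$ is skew-symmetric, take $u=\big((I+(I-S^TS)^{1/2})/2\big)^{1/2}$ and $v=u^{-1}S/2$. Then $U^T(J\otimes I)U=S$.

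In both cases $aS\in\mathcal R(A)$. Since $C$ is the average of $C+C^T$ and $C-C^T$, we can take $r=a/2$. ∎

The following is our first main result.

**Theorem 3.6** *Fix a rational positive stable matrix $A$. Consider the problem of finding an $\epsilon$-solution of $(A^{[n]},Q)$, given $n$, $Q$ and $\epsilon$.*

**(i)** *If $A+A^T\succeq0$, it is solvable in polynomial time.*

**(ii)** *Otherwise it is PPAD-complete. It remains so for $\|Q\|\le1$ and $\epsilon\ge n^{-c}$, where $c$ depends only on $A$.*

*Proof:* (i): The transformation $M=L_{A^{[n]}}$ is monotone. By Lemma 2.2(ii), the solution $X$ of $\mathrm{LCP}(M+tI,Q)$ has a bound of polynomial length which is independent of $t>0$. Choose $t$ with $t\|X\|\le\epsilon/2$ and apply Proposition 2.4.

(ii): Membership is Proposition 2.3. For hardness, start from $N$. By adding zero rows and columns, make its order a multiple of the order of $A$. Take $B$, $P$ and $p$ from Lemma 3.2.

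*Step 1: a uniformly stable extension of $B$.* Put $\lambda=512$ and

$$
\hat B=\begin{pmatrix}B&-P^{-1}\\ I/\lambda&I\end{pmatrix},\qquad \hat P=\mathrm{diag}(P,\lambda I).
$$

For $v=(u,u')$ we have

$$
v^T\hat P\hat Bv=u^TPBu+\lambda\|u'\|^2 .
$$

So Lemma 3.3 applies with the matrix $4(p+1)^2\hat P$. It reduces the problem for $B$ to the problem for $\hat B$, with polynomial loss of accuracy.

With $\Xi=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ we also have

$$
v^T\Xi\hat Bv\ge\|u\|^2/\lambda-17\|u\|\|u'\|-\|u'\|^2 .
$$

For a small absolute constant $\zeta>0$, the matrix $\hat P+\zeta\Xi$ is positive definite, and $v^T(\hat P+\zeta\Xi)\hat Bv$ is at least an absolute positive constant times $\|v\|^2$. Hence $\hat B$ is $\beta_0$-stable for an absolute constant $\beta_0$.

*Step 2: a path from copies of $A$ to $\hat B$.* Let $A^{[l]}$ have the same order as $\hat B$, and take $r$ from Lemma 3.5. Fix $\gamma\in(0,1]$, depending only on $A$, such that $\gamma A^{[l]}$, $\gamma I$ and $\gamma\hat B$ have norm at most $r/2$. Consider the polygonal path

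$$
A^{[l]}\ \longrightarrow\ \gamma A^{[l]}\ \longrightarrow\ \gamma I\ \longrightarrow\ \gamma\hat B .
$$

If $A'$ is $\beta'$-stable, then $(1-s)A'+sI$ is $\beta'^2$-stable for $s\in[0,1]$, by the bound following Definition 3.1. Thus all matrices on the path are $\beta$-stable for one $\beta$ depending only on $A$.

Put $t_0=(32\beta^4)^{-2}$. Choose points $A_0=A^{[l]},A_1,\dots,A_k=\gamma\hat B$ on the path such that

$$
A_{j+1}=(1-t_j)A_j+t_jC_j,\qquad 0\le t_j\le t_0,\qquad\|C_j\|_2\le r . \tag{7}
$$

On the first segment take $C_j=0$. On the other two take steps of norm at most $t_0r/2$, with $t_j=t_0$ and $C_j=A_j+(A_{j+1}-A_j)/t_0$. The number $k$ is bounded in terms of $A$ alone.

*Step 3: the reductions along the path.* For any $h\ge0$, (7) gives

$$
\mathrm{diag}(A_{j+1},A^{[h]})=(1-t_j)\,\mathrm{diag}(A_j,A^{[h]})+t_j\,\mathrm{diag}(C_j,A^{[h]}).
$$

By Lemma 3.5, the last matrix is a compression of $A^{[h']}$ with $h'=h+O(l)$. Lemmas 3.4 and 3.3 therefore reduce the problem for $\mathrm{diag}(A_{j+1},A^{[h]})$ to the problem for $\mathrm{diag}(A_j,A^{[h+h']})$.

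The problems for $\hat B$ and $\gamma\hat B$ are equivalent by scaling. Starting with $h=0$, apply the reduction for $j=k-1,\dots,0$. We end with a direct sum of copies of $A$.

Each step multiplies the order by at most a constant and replaces $\epsilon$ by $\epsilon^2$ divided by a polynomial. As $k$ is bounded, the final accuracy is inverse polynomial. Halve it and round the final constant term to a rational matrix.

The vector $\xi$ is recovered by a bounded number of orthogonal changes of basis, scalings, and Schur complements of blocks which are at least $I/2$. So it is computable, and Lemma 2.5 completes the proof. ∎

**Corollary 3.7** *For every $\kappa>0$ there is a fixed $2\times2$ matrix $A$ to which Theorem 3.6(ii) applies and for which all the maps $L_{A^{[n]}}$ satisfy (2) and Assumption 1.1, with $w$ of bounded norm and $\alpha$ independent of $n$.*

*Proof:* For $\theta\in(0,1)$ put

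$$
A_\theta=\begin{pmatrix}0&1\\-1&2\theta\end{pmatrix},\qquad w_\theta=\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix},\qquad\text{so that}\quad w_\theta A_\theta+A_\theta^Tw_\theta=2\theta w_\theta . \tag{8}
$$

For any square $G$ and symmetric $w$ and $X$,

$$
2\langle w,X\circ L_GX\rangle=\mathrm{tr}\big(wX(G+G^T)X\big)+\mathrm{tr}\big((wG+G^Tw)X^2\big). \tag{9}
$$

Choose a rational $\theta\le1/2$ with $(1+\theta)/(1-\theta)\le1+4\kappa$, and let $w=w_\theta^{[n]}$. For $G=A_\theta^{[n]}$, (9) gives $\langle w,X\circ L_GX\rangle\ge\frac\theta2\|X\|^2$.

Now let $A=A_\theta-\frac\theta{12}E_{11}$. This perturbation lowers the bound by at most $\frac\theta4\|X\|^2$. The matrix $A$ has positive trace and determinant, and a negative diagonal entry. ∎

**Corollary 3.8** *Finding an $\epsilon$-solution of $\mathrm{LCP}(S_G,Q)$, given a Schur stable $G$, a matrix $Q$ and $\epsilon$, is PPAD-complete. It remains so for polynomially bounded $\|G\|$, $\|Q\|$ and $1/\epsilon$.*

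*Proof:* Take an instance $(A',Q,\epsilon)$ from Theorem 3.6(ii). The matrix $A'=A^{[n]}$ is $\beta$-stable for a constant $\beta$; let $P$ be as in Definition 3.1. Put $G=I-hA'$ with $0<h\le1/(2\beta^3)$. Then $P-G^TPG\succeq hI/2$, so $G$ is Schur stable. Also

$$
h^{-1}S_G(X)=L_{A'}X-hA'XA'^T .
$$

Let $(X,Y)$ be an $(h\epsilon/2)$-solution of $\mathrm{LCP}(S_G,hQ)$. Lemma 2.2(ii), applied to $h^{-1}S_G$ with $p=2P$, bounds $\|X\|$ by a polynomial independent of $h$. For a suitable inverse polynomial $h$, the pair $(X,Y/h)$ is thus an $\epsilon$-solution of $(A',Q)$. Membership is Proposition 2.3. ∎

## 4 Weights of defect at most one

In this section we reach the central trajectory by two nested bisections. The method is related to the one-parameter searches used for a single second order cone [23] and for games of rank one [1].

**Theorem 4.1** *The problems satisfying Assumption 1.1 with $d(V,w)\le1$ are solvable in polynomial time. Here $V$ and $w$ are part of the input.*

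*Proof:* If $d(V,w)=0$, multiplication by $w$ is a positive scalar on each simple component. It preserves complementarity and makes the map strongly monotone, so Proposition 2.4 applies.

Otherwise $V=V_1\times V'$ and $K=K_1\times K'$, where $V_1$ has rank two and $w'$ is scalar on each simple component of $V'$. Normalize $\mathrm{tr}\,w_1=1$, and define a norm on $V_1$ by $|u|^2=\langle w_1,u^2\rangle$. Choose $\mu>0$ of polynomial length with $(1+\|M\|_2)\sqrt{3\mu}\le\epsilon/2$.

For $\rho>0$ and $\sigma\ge0$, consider

$$
y=Mx+q,\qquad\rho x_1+y_1=\sigma e_1,\qquad(x',y')\text{ complementary in }K'. \tag{10}
$$

This is the complementarity problem over $V_1\times K'$ for the strongly monotone map

$$
x\mapsto w\circ\big(Mx+q+(\rho x_1-\sigma e_1,0)\big).
$$

By Proposition 2.4 it has a unique solution, which can be approximated in polynomial time. Strong monotonicity also shows that the solution is Lipschitz in $(\rho,\sigma)$. On any box whose bounds have polynomial length, the Lipschitz constant has polynomial length.

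Put $u=\rho x_1-y_1$. Then

$$
4\rho\,x_1\circ y_1=\sigma^2e_1-u^2 . \tag{11}
$$

*The inner equation.* Fix $\rho$, and let $\Delta$ denote differences between the solutions for two values of $\sigma$. Identity (11) holds for these differences. Complementarity on each simple component of $V'$ gives $\langle w',\Delta x'\circ\Delta y'\rangle\le0$. Hence

$$
(\Delta\sigma)^2-|\Delta u|^2=4\rho\langle w_1,\Delta x_1\circ\Delta y_1\rangle\ge4\rho\alpha\|\Delta x\|^2\ge2\gamma(\Delta\sigma)^2,\qquad\gamma:=\frac{4\rho\alpha}{(\rho+\|M\|_2)^2}.
$$

The last inequality uses $\sqrt2\,|\Delta\sigma|\le(\rho+\|M\|_2)\|\Delta x\|$. Thus $|\Delta u|\le(1-\gamma)|\Delta\sigma|$.

It follows that $\sigma-(|u|^2+4\rho\mu)^{1/2}$ increases in $\sigma$ with slope at least $\gamma$. It is negative at $\sigma=0$. So it has a unique root $\sigma(\rho)>0$, which bisection approximates in polynomial time. The slope bound shows that the size of the root and its Lipschitz constant in $\rho$ have bounds of polynomial length. This holds on any interval of $\rho$ whose positive endpoints have polynomial length.

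*The outer equation.* From now on take $\sigma=\sigma(\rho)$. By (11), $\langle w_1,x_1\circ y_1\rangle=\mu$, and therefore $\langle w,x\circ y\rangle=\mu$. Assumption 1.1 yields $\|x\|,\|y\|\le\Gamma$, where $\Gamma\ge\max(1,\mu)$ has polynomial length and is independent of $\rho$.

Multiply $\rho x_1+y_1=\sigma e_1$ by $x_1$ and by $y_1$, and take scalar products with $w_1$. We obtain $\mu\le\sigma\Gamma$ and $\rho\mu\le\sigma\Gamma$. Consequently,

$$
\mathrm{tr}\,u=2\rho\,\mathrm{tr}\,x_1-2\sigma=2\sigma-2\,\mathrm{tr}\,y_1
$$

is negative at $\rho=\mu/(2\Gamma^2)$ and positive at $\rho=2\Gamma^2/\mu$. Given $\delta>0$, bisection on this Lipschitz function finds $\rho$ with $|\mathrm{tr}\,u|\le\delta$, in time polynomial in the input length and $\log(1/\delta)$. The bisection stops as soon as an approximate value is small enough, so approximate evaluations suffice.

In rank two, $u^2=(\mathrm{tr}\,u)u-(\det u)e_1$. Therefore (11) gives

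$$
x_1\circ y_1=\mu e_1-\frac{\mathrm{tr}\,u}{4\rho}\big(u-\langle w_1,u\rangle e_1\big).
$$

For a suitable $\delta$ of polynomial length, the eigenvalues of $x_1\circ y_1$ lie in $[\mu/2,3\mu/2]$. The elements $x_1$ and $y_1$ share a Jordan frame, and $\rho x_1+y_1=\sigma e_1$ with $\sigma>0$. So both lie in $\mathrm{int}K_1$.

Thus $x,y\in K$, $y=Mx+q$ and $\langle x,y\rangle\le3\mu$. By Lemma 2.1(i), a sufficiently accurate rational approximation of $x-y$ represents an $\epsilon$-solution. ∎

## 5 The remaining weights

We now show that each unit of defect supplies one scalar threshold equation. Under Assumption 1.1, these equations can be coupled freely. Fix an algebra $V_0$ with cone $K_0$, and a rational $w\in\mathrm{int}K_0$.

**Lemma 5.1** *Let $1\le k\le d(V_0,w)$. There are orthogonal primitive idempotents $c_1,\dots,c_k$, a linear map $M_0$ on $V_0$, and constants $\alpha_0,\beta_0>0$ such that, with $c_0=e-\sum_{i=1}^kc_i$:*

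**(i)** *$\langle w,x\circ M_0x\rangle\ge\alpha_0\|x\|^2$ and $\langle x,M_0x\rangle\ge0$ for all $x\in V_0$;*

**(ii)** *$|\langle c_i,M_0x\rangle|\le\beta_0\sqrt{\mathrm{tr}(x)\,\langle c_0,x\rangle}$ for all $x\in K_0$ and $1\le i\le k$.*

*Proof:* Discarding idempotents only increases $c_0$, so we may take $k=d(V_0,w)$. We work on each simple component separately. Where $w$ is scalar, let $M_0$ be the identity.

Now let $V_0$ be simple of rank $r$, with $w$ not scalar. By the classification of simple algebras and the conjugacy of Jordan frames [6, Chapters IV and V], $w$ lies in a subalgebra $U\cong\mathcal S^r$ of the same rank. Both $U$ and $U^\perp$ are invariant under multiplication by $w$. Let $M_0$ be the identity on $U^\perp$. The orthogonal projection of $K_0$ onto $U$ consists of positive semidefinite matrices, by self-duality. So it remains to treat $\mathcal S^r$.

Choose a plane spanned by two eigenvectors of $w$ with different eigenvalues. It has an orthonormal basis $(b,f)$ in which $w$ is a positive multiple of the matrix $w_\theta$ of (8), for some $\theta\in(0,1)$. Put

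$$
G=bf^T-fb^T+2\theta ff^T .
$$

Then $L_G$ is monotone. By (8) and (9), $\langle w,X\circ L_GX\rangle$ is at least a positive multiple of $\|Xb\|^2+\|Xf\|^2$.

Choose an orthonormal basis $f_1,\dots,f_{r-1}$ of $f^\perp$ with $f_i^Tb\ne0$ for every $i$. Set $c_i=f_if_i^T$, so that $c_0=ff^T$. Define

$$
\Theta X=X-\sum_{i=1}^{r-1}\frac{f_i^TXb}{f_i^Tb}\,c_i,\qquad M_0=L_G+\zeta\,\Theta^*\Theta,\qquad\zeta>0 .
$$

This map is monotone. If $Xb=Xf=0$, then $\Theta$ fixes both $X$ and $w\circ X$. In that case $\langle w\circ X,\Theta^*\Theta X\rangle=\langle w,X^2\rangle$, which is positive for $X\ne0$. So the second term is positive definite on the kernel of the positive semidefinite form $\langle w,X\circ L_GX\rangle$. Hence (i) holds for small $\zeta$.

Since $\Theta c_i=0$, we have $\langle c_i,M_0X\rangle=2(f_i^Tb)\,f^TXf_i$. For $X\succeq0$, the Cauchy–Schwarz inequality gives (ii). ∎

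The construction can be carried out with algebraic coordinates, so these fixed data are computable to any precision. For $x\in V_0$ write $\xi_i=\langle c_i,x\rangle$.

**Lemma 5.2** *Given $\eta,\delta\in(0,1)$, there is $R=\mathrm{poly}(1/(\eta\delta))$ with the following property. Suppose that $(x,y)$ is complementary in $K_0$, that $\phi_1,\dots,\phi_k\le2$, and that*

$$
\Big\|y-M_0x-\eta\sum_{i=1}^k(\xi_i-\phi_i)c_i-Rc_0\Big\|\le1/R .
$$

*Then $|\xi_i-(\phi_i)_+|\le\delta$ for $i=1,\dots,k$.*

*Proof:* Put $s=\sum_{i=1}^k\xi_i$ and $t=\langle c_0,x\rangle\ge0$, so that $\|x\|\le\mathrm{tr}\,x=s+t$. Take $R\ge2/\eta$. From $\langle x,y\rangle=0$ and the monotonicity of $M_0$,

$$
\eta\,\xi^T(\xi-\phi)+Rt/2\le s/R .
$$

Since $\xi^T(\xi-\phi)\ge s^2/k-2s$, we obtain

$$
s\le3k,\qquad t\le18k/R,\qquad\xi^T(\xi-\phi)\le3k/(\eta R).
$$

By Lemma 5.1(ii),

$$
0\le\langle c_i,y\rangle\le\beta_0\sqrt{(s+t)t}+\eta(\xi_i-\phi_i)+1/R .
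$$

Thus $\xi_i-\phi_i\ge-O(\eta^{-1}R^{-1/2})$, and Lemma 2.1(ii) applies. ∎

Together with Theorem 4.1, the next theorem gives the second dichotomy.

**Theorem 5.3** *Fix $V_0$ and a rational $w\in\mathrm{int}K_0$.*

**(i)** *If $d(V_0,w)\ge2$, finding an $\epsilon$-solution over $K_0\times\Re^n_+$, under Assumption 1.1 with the weight $(w,\mathbf 1)$, is PPAD-complete. Here $\epsilon$ is given in binary.*

**(ii)** *If $d(V_0,w)\ge1$, the problem over $K_0^n$, under Assumption 1.1 with the weight $(w,\dots,w)$, is PPAD-complete. It remains so when $\epsilon$, $\alpha$, and bounds on $\|M\|_2$ and on the blocks of $q$ are constants depending only on $(V_0,w)$. This holds even if a residual of norm $\epsilon$ is allowed in every block.*

*Proof:* Membership follows from Proposition 2.3. The data constructed below are algebraic. Assumption 1.1 is stable under small perturbations, and Lemma 2.2(i) bounds all approximate solutions. We may therefore round the data to polynomially many bits, at the cost of halving $\alpha$ and $\epsilon$.

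(i): Mehta [18] proved that it is PPAD-hard to find a fixed point of a map $f:[0,1]^2\to[0,1]^2$ given by a circuit of additions, maxima and multiplications by rational constants. It suffices to find $\xi$ with $\|f(\xi)-\xi\|_\infty\le\delta$, for a suitable $\delta$ of polynomial length. Indeed, minimizing this residual over the linear piece containing $\xi$ is a linear program, whose value must then be zero (cf. [5]).

Clip the inputs, so that $f$ maps $\Re^2$ into $[0,1]^2$. Using $\max(a,b)=a+(b-a)_+$, write the circuit as

$$
u=(Tu+G\xi+b)_+,\qquad f(\xi)=(u_{n-1},u_n),
$$

where $T$ is strictly lower triangular. Let $\tau\ge1+2\|T\|$ be an integer, where $\|T\|$ is the Frobenius norm, and put $D=\mathrm{diag}(\tau^{2(n-j)})_{j=1}^n$. Then $\|D^{1/2}TD^{-1/2}\|_2\le1/2$, and so

$$
u^TD(I-T)u\ge\|u\|^2/2\quad\text{for all }u .
$$

Apply Lemma 5.1 with $k=2$. Define the affine map $(x,u)\mapsto(y,v)$ by

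$$
\begin{aligned}
y&=M_0x+\eta(\xi_1-u_{n-1})c_1+\eta(\xi_2-u_n)c_2+Rc_0,\\
v&=\eta D\big((I-T)u-G\xi-b\big).
\end{aligned}
$$

Let $C\ge1+\lambda_{\max}(w)+\|DG\|_2$. The weighted form of the linear part is at least

$$
\alpha_0\|x\|^2+\tfrac\eta2\|u\|^2-\eta C\|x\|(\|x\|+\|u\|)\ \ge\ \big(\alpha_0-\eta(C+C^2)\big)\|x\|^2+\tfrac\eta4\|u\|^2 .
$$

So Assumption 1.1 holds for an $\eta\in(0,1)$ of polynomial length. Take $R$ from Lemma 5.2 for the accuracy $\delta/3$.

In an $\epsilon$-solution, each gate equation for $u$ holds within $\epsilon/\eta$. By induction over the gates, $(u_{n-1},u_n)$ is within $\delta/3$ of $f(\xi)$ in each coordinate, for a suitable $\epsilon\le1/R$ of polynomial length. Lemma 5.2 now gives $\|\xi-f(\xi)\|_\infty\le2\delta/3$, which leaves room for rounding $\xi$.

(ii): Apply Lemma 5.1 with $k=1$. For $x=(x_1,\dots,x_n)\in V_0^n$, now write $\xi_i=\langle c_1,x_i\rangle$. Given $N$ as in Lemma 2.5, set

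$$
(Mx+q)_i=M_0x_i+\eta\big(\xi_i+(N\xi)_i-1\big)c_1+Rc_0 .
$$

The weighted form is at least $(\alpha_0-8\eta\lambda_{\max}(w))\|x\|^2$, so a constant $\eta$ suffices for Assumption 1.1. Take $R$ from Lemma 5.2 with $\delta=1/40$, and put $\epsilon=1/R$. Applying that lemma in each block, with $\phi=1-(N\xi)_i\le1$, yields (3). ∎

The algebra $\mathcal S^2$ is the algebra of the three-dimensional second order cone. Taking $V_0=\mathcal S^2\times\mathcal S^2$ or $V_0=\mathcal S^3$, with a weight close to $e$ and not scalar on any component, we obtain the following.

**Corollary 5.4** *Fix $\kappa>0$. Finding an $\epsilon$-solution, with $\epsilon$ in binary, is PPAD-complete over the product of an orthant and two three-dimensional second order cones, for a class of maps which have the Jordan P-property and satisfy (2). The same holds over the product of an orthant and one cone of $3\times3$ positive semidefinite matrices.*

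## 6 Concluding remarks

We determined the complexity of the Lyapunov problem for the direct sums of each fixed rational positive stable matrix, and of the problems satisfying Assumption 1.1 for each fixed rational weight. In both families, hard problems occur arbitrarily close to monotone ones.

By Lemma 2.1(i), a feasible pair $(x,y)\in K\times K$ with a small gap $\langle x,y\rangle$ yields an approximate solution. On the hard classes it is therefore PPAD-hard to compute even one such pair, whether or not it lies near a central trajectory. Unless PPAD is solvable in polynomial time, no trajectory following method and no homogeneous model can give a polynomial time algorithm under the P-property. This remains true if one also assumes the Z-property and (2) with any fixed $\kappa>0$.

Two questions remain open:

- the complexity of problems which have a unique solution for *every* $q$. This class contains the P-matrix problem over the orthant, and our reductions do not apply to it;
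- the analogue of Theorem 3.6 for the Stein transformations of direct sums of a fixed Schur stable matrix.
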